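# Total Dual Integrality of Facility Location Systems with Odd Cycle Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Chen, and Zang showed that the natural linear system of the prize-collecting facility location problem is totally dual integral (TDI) exactly when the input digraph has no odd cycle of a certain kind. We allow such cycles and add their inequalities to the system. For every loopless digraph, we prove that the enlarged system is TDI if and only if its polytope is integral. When no odd cycle contains two vertices that each have in-degree and out-degree at least two, we characterize this property by three families of forbidden subgraphs. This covers the digraphs of the earlier theorem, all facility–customer bipartite digraphs, and all digraphs of maximum degree three. As consequences, we obtain a min-max relation and a sufficient condition for total dual integrality in the uncapacitated facility location problem.

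## 1 Introduction

In a facility location problem, one chooses sites at which to open facilities and assigns customers to the open sites. Such problems are NP-hard, so it is useful to know when a tractable linear relaxation is exact and when its dual certifies optimality with integers.

We mainly study the prize-collecting problem (PCLP) of Baïou and Barahona [1], in the notation of [6]. The input is a loopless digraph $G=(V,A)$, possibly with parallel arcs, and a profit vector $w\in\mathbb Z^{V\cup A}$. Setting $y_v=1$ opens a facility at $v$, and setting $x_{uv}=1$ lets $u$ serve $v$. The natural relaxation maximizes $\sum w_{uv}x_{uv}+\sum w_vy_v$ subject to

$$\sum_{uv\in A}x_{uv}+y_v\le 1\qquad \forall v\in V,\tag{1.1a}$$
$$x_{uv}-y_u\le 0\qquad \forall uv\in A,\tag{1.1b}$$
$$x\ge 0,\quad y\ge 0.\tag{1.1c}$$

Write $\pi(G)$ for this system and $P(G)$ for its polytope.

Paths and cycles need not be directed. A vertex of a cycle, or an interior vertex of a path, is a *source* of it if both its arcs leave the vertex, a *sink* if both enter, and *mixed* otherwise. For a path or cycle $H$, let $\nu(H)$ be the number of vertices that are tails of arcs of $H$. Call $H$ *odd* if $\nu(H)$ is odd; for cycles this is the parity used in [1, 6]. A digraph without odd cycles is *even*.

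A linear system is *totally dual integral* (TDI) if, for every integral objective with finite optimum, the dual program has an integral optimal solution. By Edmonds and Giles [9], a TDI system with integral right-hand side defines an integral polyhedron. In the following theorem, the equivalence of (i) and (ii) is due to Baïou and Barahona, and (iii) was added by Chen, Chen, and Zang.

**Theorem 1.1** [1, 6] *The following are equivalent: (i) $G$ is even; (ii) $P(G)$ is integral; (iii) $\pi(G)$ is TDI.*

Baïou and Barahona also gave a combinatorial algorithm for even digraphs [2]. To go beyond this class, one needs more inequalities. For each odd cycle $C$, all integral solutions satisfy the *odd cycle inequality* [1]

$$\sum_{a\in A(C)}x_a-\sum_{v\text{ a source of }C}y_v\le\frac{\nu(C)-1}{2}.\tag{1.2}$$

Let $\pi^+(G)$ consist of $\pi(G)$ and all inequalities (1.2), and let $P^+(G)$ be its polytope.

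A vertex of degree three in a subgraph is *convergent* there if at least two of its three arcs enter it, and *divergent* otherwise. A *theta* consists of three internally disjoint paths between two branch vertices. An *obstruction* is a subgraph of one of the following types:

- an *odd theta*: a theta whose three cycles are all odd;
- a *skew theta*: a theta with both branch vertices convergent and exactly two of its three paths odd;
- an *odd $K_4$*: a subdivision of $K_4$ whose four branch vertices are divergent and whose four triangles have become odd cycles.

A *hub* of $G$ is a vertex with at least two entering arcs and at least two leaving arcs. Our main result is the following.

**Theorem 1.2** *Let $G$ be the input digraph of the PCLP, and consider the statements:*

*(i) $G$ contains no obstruction;*

*(ii) $P^+(G)$ is integral;*

*(iii) $\pi^+(G)$ is TDI.*

*For every $G$, statements (ii) and (iii) are equivalent and imply (i). If no odd cycle contains two hubs of $G$, then all three are equivalent. Moreover, whenever (ii) holds, the PCLP on $G$ can be solved in strongly polynomial time.*

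An even digraph satisfies (i) and the hub condition, and has $\pi^+(G)=\pi(G)$. So Theorem 1.2 contains the implication (i) $\Rightarrow$ (iii) of Theorem 1.1. We do not know whether the hub condition can be dropped. Our algorithm uses the ellipsoid method and does not improve the running time stated in [6] for even digraphs.

Our proof does not use Theorem 1.1. The argument in [6] rests on total unimodularity, which can already fail for even digraphs with a cut vertex: for three directed 2-cycles sharing a vertex, the $10\times10$ matrix of (1.1a–b) has determinant $\pm2$.

The closest earlier results concern stable sets. Gerards [11] proved that the edge and odd circuit constraints are TDI for graphs with no odd subdivision of $K_4$. This was extended in [12, 15], and it is the base case of our proof. The skew theta is the analogue of the obstruction of Cao and Nemhauser [4] for h-perfect line graphs. Whether integrality of the odd circuit relaxation always implies total dual integrality is, to our knowledge, open; it does for claw-free [3] and fork-free graphs [5]. The graphs arising here contain both forks and arbitrarily large cliques, so these theorems do not apply directly.

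To read (iii) as a min-max relation, consider the dual program:

$$
\begin{aligned}
(\mathrm{PD}^+)\quad\text{Minimize }\ &\sum_{v\in V}\alpha_v+\sum_{C\text{ odd}}\frac{\nu(C)-1}{2}\,\gamma_C\\
\text{subject to }\ &\alpha_v+\beta_{uv}+\sum_{C\ni uv}\gamma_C\ge w_{uv}&&\forall uv\in A,\\
&\alpha_u-\sum_{uv\in A}\beta_{uv}-\sum_{C:\ u\text{ a source of }C}\gamma_C\ge w_u&&\forall u\in V,\\
&\alpha,\beta,\gamma\ge0.
\end{aligned}
$$

Besides the prices $\alpha$ and transfers $\beta$ of [6], the locations on an odd cycle $C$ may now make a joint payment $\gamma_C$. In the classical setting, all arcs go from a set $F$ of facilities to a disjoint set $D$ of customers. There are then no hubs, and the characterization is complete.

**Corollary 1.3** *Suppose all arcs of $G=(F\cup D,A)$ go from $F$ to $D$. The maximum profit in the PCLP equals the minimum value of an integral solution of $(\mathrm{PD}^+)$, for every integral $w$, if and only if $G$ contains none of the following:*

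- *three internally disjoint paths between a facility and a customer, with lengths congruent modulo 4;*
- *three internally disjoint paths between two customers, with lengths $2,2,0$ modulo 4;*
- *a subdivision of $K_4$ whose branch vertices are facilities and whose four triangles have become cycles of length $2$ modulo 4.*

For example, no instance with three facilities and no parallel arcs contains any of these. The polytope for that case was described by Cho, Padberg, and Rao [7] (see also [14]), and the corollary shows that its odd cycle system is TDI.

We also consider the uncapacitated facility location problem (UFLP) on $G=(F\cup D,A)$, in which every customer must be served at minimum total cost. Its natural system $\sigma(G)$ is

$$\sum_{uv\in A}x_{uv}=1\ \ (v\in D),\qquad 0\le x_{uv}\le y_u\ \ (uv\in A),\qquad y_u\ge0\ \ (u\in F).$$

Let $F^*$ be the set of facilities adjacent to a customer of degree one, and put $G^*=G-F^*$. By [6], $\sigma(G)$ is TDI if and only if $G^*$ is even. Let $\sigma^+(G)$ consist of $\sigma(G)$ and the inequalities (1.2) for the odd cycles of $G^*$. We extend the sufficiency part of that result.

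**Theorem 1.4** *Let $G$ be the input digraph of the UFLP. If $G^*$ contains no obstruction, then $\sigma^+(G)$ is TDI.*

## 2 Proofs

We use a variant of the standard stable set formulation of facility location [7, 8]. The *nodes* of the undirected graph $\Gamma$ are the arcs of $G$ together with two nodes $v^0,v^1$ for each vertex $v$. Let $Q_v$ consist of $v^1$ and the arcs entering $v$. The edges of $\Gamma$ *at* $v$ are all pairs in $Q_v$, the *link* $v^0v^1$, and the pairs $v^0a$ with $a$ leaving $v$. There are no other edges. Put
$$z(a)=x_a,\qquad z(v^1)=y_v,\qquad z(v^0)=1-y_v.$$

We identify 0–1 vectors $(x,y)$ with node sets containing exactly one end of every link. The stable ones are the integral solutions of $\pi(G)$, and we call them *plans*. A vertex $v$ is *open* in a plan containing $v^1$, and *closed* otherwise. A plan *covers* an edge if it contains one of its ends.

The *transition* between two arcs $b,c$ at a vertex $t$ is the path $bc$ if both enter $t$, the path $b\,t^0c$ if both leave $t$, and the path $b\,t^1t^0c$ if $b$ enters and $c$ leaves. The transitions of a cycle $C$ form a circuit $C^*$ of length $3\nu(C)$ in $\Gamma$.

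The *slack functions* of $\pi^+(G)$ are the variables $x_a,y_v$ and
$$r_{uv}=y_u-x_{uv},\qquad q_v=1-z(Q_v),\qquad h_C=\tfrac12(|C^*|-1)-z(C^*).$$
For an edge $f=ij$, put $d_f=1-z(i)-z(j)$. This function is zero, or some $r_a$, or some $q_v$ plus a sum of variables. If $C$ is odd, $i$ is a node of $C^*$, and $M$ is the perfect matching of the path $C^*-i$, then

$$2h_C+1=\sum_{f\in E(C^*)}d_f,\qquad h_C+z(i)=\sum_{f\in M}d_f.\tag{2.1}$$

By the first identity, $h_C\ge0$ on plans, with equality exactly when one edge of $C^*$ is uncovered. We then call the plan *tight* for $C$. By the second, (1.2) follows from $\pi(G)$ whenever $x_a=0$ for an arc $a$ of $C$. Hence $P^+(G-a)$ is a face of $P^+(G)$.

Call a node set $X$ *thin* if, whenever it contains two arcs entering a vertex $t$, it contains no other node of $Q_t\cup\{t^0\}$. The edges of $\Gamma[X]$ at $t$ then form a single transition $bc$, or lie in a tree made of one path $b\,t^1t^0$ and edges $t^0c$. Also, each arc is incident with at most one edge of $\Gamma[X]$ at each of its ends. So every circuit of $\Gamma[X]$, and every path of $\Gamma[X]$ between two arcs, consists of transitions at distinct vertices.

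Let $P$ be a path whose ends have degree three in a given subgraph. Its *leg* is the path of $\Gamma$ that joins the arcs of $P$ by transitions and is finished as follows at each end $t$, where $b$ is the arc of $P$ at $t$.

- If $t$ is divergent, the leg ends with $b\,t^0$ when $b$ leaves $t$, and with $b\,t^1t^0$ when $b$ enters $t$.
- If $t$ is convergent, the leg ends with $b\,t^0t^1$ when $b$ leaves $t$, and at $b$ when $b$ enters $t$. Its last node lies in $Q_t$ and is called a *port*.

In a theta, each circuit $C^*$ consists of two legs and one edge between ports at each convergent branch vertex. In particular, an odd theta has exactly one convergent branch vertex. If both branch vertices are convergent, the leg of $P$ has $3\nu(P)$ nodes. Such a theta is therefore skew if and only if exactly one leg has odd length.

We shall use the following theorem of Gerards.

**Theorem 2.1** [11] *Let $H$ be a graph without isolated nodes that contains no subdivision of $K_4$ whose four triangles have become odd circuits. Let $\omega$ be a nonnegative integral weight on its nodes. Then the maximum weight of a stable set equals the minimum cost of a family of edges and odd circuits containing each node $i$ at least $\omega(i)$ times. Here an edge costs $1$ and a circuit of length $2k+1$ costs $k$.*

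The first lemma adapts the familiar fractional point for odd subdivisions of $K_4$ (cf. [12]).

**Lemma 2.2** *If $G$ contains an obstruction $H$, then $P^+(G)$ is not integral.*

**Proof.** Let $H^*$ be the union of the circuits $C^*$ over all cycles $C$ of $H$. We colour its nodes *low* and *high*.

Suppose the ends of a path are coloured alike if its length is odd, and differently if its length is even. Then the colouring extends so that any one prescribed edge is the only monochromatic edge. Moving this edge by one step changes its colour. So if the path has an arc as an interior node, we can make the monochromatic edge low–low and not a link.

If $H$ is an odd theta or an odd $K_4$, then $H^*$ is a subdivision of $K_4$ with four odd triangles. Each triangle contains an even number of the six paths that have even length. We can therefore colour the branch nodes so that all six paths meet the above condition, with the three ports low in the theta case. Each of these paths either has an interior arc or is a single low–low edge other than a link. Extend the colouring as described.

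If $H$ is a skew theta, colour the six ports low and colour the two even legs alternately. The odd leg has an interior arc, since otherwise its path would have $\nu=1$. Extend the colouring along it as described.

In all cases, every monochromatic edge is low–low and is not a link. For each odd cycle $C$ of $H$, the circuit $C^*$ has three such edges. Deleting all monochromatic edges leaves four trees, pairwise joined by low–low edges.

Put $z=1/3$ on low nodes and $z=2/3$ on high nodes. Put $x_a=0$ if $a\notin H$, and $y_v=0$ if $v^0\notin H^*$. This point satisfies $\pi(G)$, and by (2.1) it lies in $P^+(G)$.

Suppose it is a convex combination of plans. Each of them covers all bichromatic edges, so on each tree it takes exactly the low nodes or exactly the high nodes. It takes the low nodes on at most one tree. But on each of the four trees this must happen with total weight $1/3$, a contradiction. ∎

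For the next lemma, let $C$ be an odd cycle containing an arc entering $v$. Let $S_0$ be a plan that is tight for $C$ and disjoint from $Q_v$, so that the uncovered edge of $C^*$ lies in $Q_v$. An *ear* is a path $P$ from $v$ to another vertex of $C$ such that $C\cup P$ is a theta in which $v$ is convergent.

**Lemma 2.3** *Suppose $G$ contains no obstruction. The following hold, where "covered" and "closed" refer to $S_0$.*

*(a) The leg of every ear has an odd number of uncovered edges.*

*(b) Let $\Delta$ be a subgraph of $\Gamma$ with thin node set and all edges covered. Let $b_1\notin C$ be an arc at $v$, which enters $v$ unless $v$ is a sink of $C$. Suppose $\Delta$ contains a path, possibly trivial, from $b_1$ to an arc $b$ that uses no edge at a vertex of $C$. If $bb'$ is an edge of $\Delta$ at a vertex $t\ne v$ of $C$, then $t$ is a source of $C$, both $b$ and $b'$ are arcs entering $t$, and $b'\in S_0$.*

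*(c) Let $P$ be a path from $v$ to a vertex $t$ of $C$, with no arc in $C$ and exactly one interior vertex $s$ on $C$. Suppose $s$ is a closed source of $C$ and a sink of $P$, and that $v$ is convergent and $t$ divergent in $C\cup P$. If the part of the leg of $P$ up to its first arc at $s$ has even length, then the leg has an odd number of uncovered edges.*

**Proof.** Modulo 2, the length of a path in $\Gamma$ is the number of its uncovered edges plus the number of its ends in $S_0$.

(a) Suppose an ear ending at $t$ violates the claim. Then all three legs of the theta start outside $S_0$ and have an even number of uncovered edges. If $t$ is divergent, they all end at $t^0$. Their lengths then have the same parity, and the theta is odd. If $t$ is convergent, exactly one of its three ports is in $S_0$, because the two ports on $C^*$ form a covered edge. So exactly one leg is odd, and the theta is skew.

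(b) By thinness, the arcs on the given path form an ear ending at $t$. Its leg is covered up to $b$, since $v^0\in S_0$. If $b$ leaves $t$, then $b'=t^0$ and the whole leg is covered. If $b$ enters $t$ and $t$ is not a source of $C$, the leg ends at $b$. Both possibilities contradict (a). Hence $b$ enters a source $t$ of $C$, and $bt^1$ is uncovered. As $bb'$ is covered, $b'$ is an arc in $S_0$ entering $t$.

(c) Let $C_1,C_2$ be the two $v$–$s$ paths of $C$, with $t$ on $C_1$. The paths $P[v,s]$, $C_2$, and $C_1[v,t]\cup P[t,s]$ form a theta with two convergent branch vertices. The first leg is even by hypothesis. The second is even because it is covered and has both ends outside $S_0$. If the claim failed, the circuit of the cycle $P\cup C_1[v,t]$ would have an odd number of uncovered edges, and hence odd length. The third leg would then be odd, and the theta skew. ∎

The last lemma is needed only for the implication (ii) $\Rightarrow$ (iii) without the hub condition. Two cycles are *split* at a common vertex $v$ if $v$ is a sink of at least one of them and they share no arc at $v$. A *chain* is a sequence of cycles $Z_1,\dots,Z_k$ in which $Z_j^*$ meets $Z_{j+1}^*$ for each $j<k$.

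**Lemma 2.4** *Suppose $G$ contains no obstruction. Let $\mathcal C$ be a family of odd cycles such that, for every arc $a=uv$ of a member, there are plans $S_0,S_1$ that are tight for all members and satisfy $q_v(S_0)=r_a(S_1)=1$.*

*(a) If two members pass through a sink of one of them, then they are split there or use the same two arcs there.*

*(b) The first and last cycles of a chain in $\mathcal C$ are not split at any vertex.*

**Proof.** Call $S_0,S_1$ the *plans of $a$*. Let $C\in\mathcal C$ contain $a$, and let $a\ell$ be the edge of $C^*$ in $Q_v$. The uncovered edge of $C^*$ is $a\ell$ for $S_0$ and $u^0a$ for $S_1$. Hence $\ell$ is the node of $S_1$ in $Q_v$, which does not depend on $C$. This proves (a). It also gives

(1) every node of $C^*-a$ lies in $S_0\triangle S_1$.

Call two members *hinged* at $v$ if $v$ is mixed in both and their entering arcs differ. Suppose two members are neither split nor hinged at a common vertex. By (a), they have the same two entering arcs there, or at most one entering arc in total. In particular, two members that are not split at a common vertex have intersecting circuits.

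(2) Two members that are hinged at $v$ and nowhere split have no other common vertex.

Let $C,Z$ be such members, and take $S_0$ for the arc of $C$ entering $v$. The uncovered edge of $Z^*$ lies in $Q_v$. Follow $Z$ from its arc entering $v$ to the first other common vertex. By Lemma 2.3(b), that vertex is a source of $C$ and a sink of $Z$. The cycles are split there, a contradiction.

(3) Let $C,Z\in\mathcal C$ be split at a sink $v$ of $C$, and let $S_0,S_1$ be the plans of an arc of $C$ entering $v$. Then $C$ and $Z$ have at most one other common vertex $s$. If $s$ exists, then:

- $s$ is a source of $C$, a sink of $Z$, and closed in $S_0$;
- $v$ is a source of $Z$, and $S_1$ leaves the edge of $Z^*$ at $s$ uncovered;
- both paths from $v^1$, through $v^0$ and along $Z^*$ to the first arc at $s$, have even length.

Call a common vertex with the first listed property a *crossing*. By (1), a crossing $s$ is open in $S_1$, so $S_1$ leaves the edge of $Z^*$ at $s$ uncovered. Hence there is at most one crossing. If there is one, $Z^*$ has no edge in $Q_v$, since $S_1$ would leave that edge uncovered too. Thus $v$ is a source of $Z$. The two paths in the last property are covered by $S_1$ and have both ends outside $S_1$, so they are even.

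It remains to exclude a common vertex $t\ne v$ that is not a crossing. Since $S_0$ is tight for $Z$, one of the two $v$–$t$ paths $P$ of $Z$ has the following property. The plan $S_0$ covers its interior transitions and, unless $t$ is a sink of $Z$, the edge of $Z^*$ at $t$ incident with the last arc $b$ of $P$. Shortening $P$, we may assume that $t$ is its first common vertex after $v$ that is not a crossing.

The leg of $P$ in $C\cup P$ is covered by $S_0$. Indeed, the only edge in doubt is $bt^1$, when $t$ is a source of $C$ and a sink of $Z$. In that case $t$ is open, as it is not a crossing. By Lemma 2.3(a), $P$ passes through the crossing $s$. By Lemma 2.3(c), $t$ is convergent.

The first arc of $P$ at $s$ is at even distance from $v^1$ on this covered leg, so it is not in $S_0$. The second therefore lies in $S_0\setminus S_1$. All later edges up to $b$ are covered by both plans, so $b\in S_0\triangle S_1$. On the other hand, by (1), each of $S_0,S_1$ contains one of the two ports of $C$ at $t$. Neither contains the third port, and so neither contains $b$. This contradiction proves (3).

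Now suppose (b) fails, and take a shortest chain $Z_1,\dots,Z_k$ with split ends. Write $C=Z_1$ and $Z=Z_k$, reversing the chain if necessary so that the notation of (3) applies. By (3), $C^*$ and $Z^*$ are disjoint, so $k\ge3$. By minimality, no other pair in the chain is split. Hence nonconsecutive members other than $C,Z$ have no common vertex. By (a), none of $Z_2,\dots,Z_{k-1}$ contains $v$ or $s$.

**Case 1.** The vertex $s$ does not exist.

Suppose first that no pair $Z_j,Z_{j+1}$ with $j\ge2$ is hinged. Then $Z_2^*\cup\dots\cup Z_k^*$ has a thin node set, and its edges covered by $S_0$ form a connected graph $\Delta$. Follow a path of $\Delta$ from an arc of $Z$ at $v$ to the first edge at a vertex $t\ne v$ of $C$. Discard the part up to its last edge at $v$, if any. By Lemma 2.3(b), $t$ is a source of $C$ and a sink of some $Z_j$. These cycles are split, so $j=k$ and $t=s$, a contradiction.

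So let $Z_j,Z_{j+1}$ be hinged at a vertex $o$, with $j\ge2$ and entering arcs $b,b'$. Put $H_1=Z_{j+1}\cup\dots\cup Z_k$ and $H_2=Z_2\cup\dots\cup Z_j$. By (2), they meet only in $o$. Each stays connected when $o$ is deleted, and $H_1$ meets $C$ only in $v$.

Choose two $v$–$o$ paths in $H_1$, one for each arc of $Z_{j+1}$ at $o$. Choose two paths in $H_2$ from $o$ to their first vertex on $C$, one for each arc of $Z_j$ at $o$. They combine into four ears. The edges lying on an odd number of the four legs are exactly $bb'$, $bo^1$, and $b'o^1$. A stable set leaves one or three edges of a triangle uncovered. So the four legs together have an odd number of uncovered edges, contrary to Lemma 2.3(a).

**Case 2.** The vertex $s$ exists.

By (3), the roles of $(C,v)$ and $(Z,s)$ are now symmetric. If $Z_2$ is hinged with $C$, delete its arc entering the hinge. If $Z_{k-1}$ is hinged with $Z$, do the same.

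Suppose what remains of $Z_2\cup\dots\cup Z_{k-1}$ contains a path from $Z$ to $C$. Take a minimal one $M$, from $u\in Z$ to $t\in C$. Because of the deletions, $u$ is divergent in $Z\cup M$ and $t$ is divergent in $C\cup M$. Extend $M$ by each of the two $v$–$u$ paths of $Z$. One result is an ear, and by (3) the other satisfies the hypotheses of Lemma 2.3(c). Both legs thus have an odd number of edges uncovered by $S_0$. But their symmetric difference is $Z^*$, which has exactly one such edge, a contradiction.

A cycle stays connected when one arc is deleted. So we are left with the case in which $k=3$, the cycle $Z_2$ is hinged with $C$ at $t$ and with $Z$ at $u$, and each $t$–$u$ path of $Z_2$ contains one deleted arc. Let $M$ be the path containing the arc $b$ entering $t$, and let $M'$ be the one containing the arc $b'$ entering $u$. Define four lengths:

- $m$, of the part of $Z_2^*$ from $u^0$ to $b$ along $M$;
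- $m'$, of the part of $Z_2^*$ from $t^0$ to $b'$ along $M'$;
- $\lambda$, of the part of $C^*$ from $s^0$ to $t^0$ avoiding the edge at $v$;
- $\mu$, of the part of $Z^*$ from $v^0$ to $u^0$ avoiding the edge at $s$.

Following $Z$ from $v$ to $u$ while avoiding $s$, and then following $M$, gives an ear of $C$. Its leg has length $1+\mu+m$ and has both ends outside $S_0$. By Lemma 2.3(a), this length is odd. Symmetrically, $1+\lambda+m'$ is odd. Since $|Z_2^*|=m+m'+4$ is odd, so is $\lambda+\mu$.

By symmetry, assume that $\lambda$ is odd and $\mu$ is even. The plan $S_1$ covers the two paths defining $\lambda$ and $\mu$, contains $v^0$, and omits $s^0$. So $t$ and $u$ are both closed in $S_1$. Hence $S_1$ contains the arc of $C$ entering $t$ and the arc of $Z$ entering $u$. It then leaves both $bt^1$ and $b'u^1$ uncovered, although it is tight for $Z_2$. ∎

We now prove the theorems. Subtracting a constraint from a minimal counterexample is a standard device in proofs of total dual integrality (see [16]). The main new step is (3) below.

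**Proof of Theorem 1.2.** The Edmonds–Giles theorem and Lemma 2.2 give (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i). It remains to derive (iii) from either of two hypotheses:

(A) $G$ contains no obstruction, and no odd cycle contains two hubs;

(B) $P^+(G)$ is integral.

Each hypothesis excludes obstructions and is preserved under deleting arcs.

Call an affine function
$$g=w_0-\sum_a w_ax_a-\sum_v w_vy_v$$
*valid* if all its coefficients, including $w_0$, are integers and it is nonnegative on plans. Call it *decomposable* if it is a sum of slack functions, with repetitions allowed. We show that every valid function is decomposable. This gives (iii): when $w_0$ is the maximum profit of a plan, the multiplicities in a decomposition form an integral solution of $(\mathrm{PD}^+)$ with value $w_0$.

Suppose not, and take a counterexample $G$ with fewest arcs.

(1) A valid function with $w_a\le0$ for some arc $a$ is decomposable.

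Indeed, its restriction to $x_a=0$ is decomposable in $G-a$. Each slack function of $G-a$ is a slack function of $G$ or has the form $q_v+x_a$. Adding $-w_a$ copies of $x_a$ proves (1).

We may therefore choose a valid, nondecomposable $g$ with $\sum_aw_a$ minimum. The constant $1=q_v+z(Q_v)$ is decomposable, so we may assume that the minimum of $g$ over plans is zero. Call a plan *optimal* if $g$ vanishes on it. By minimality,

(2) $g+x_e$ is decomposable for every arc $e$. None of the functions $g-r_a$ and $g-h_C$ is valid, nor is $g-q_v$ when some arc enters $v$.

On plans, $r_a$ and $q_v$ take only the values 0 and 1. So for every arc $a=uv$, some optimal plan has $r_a=1$ and some optimal plan has $q_v=1$.

Call a vertex *special* if it has degree at least three and at least two entering arcs.

(3) If $v$ is special, there are an odd cycle $C$ containing an arc entering $v$ and a 0–1 vector $B$ with $g(B)<0$, such that any two adjacent nodes of $B$ are arcs entering a source of $C$.

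Let $a$ enter $v$, and take optimal plans $S_0,S_1$ with $q_v(S_0)=r_a(S_1)=1$. Since $w_a>0$, the set $S_1\cup\{a\}$ is not a plan. Hence $S_1$ contains a node $\ell\in Q_v\setminus\{a\}$. Choose an arc $e$ as follows:

- if $\ell=v^1$, let $e\ne a$ be an arc entering $v$;
- if $\ell$ is an arc, let $e$ be any arc at $v$ other than $a$ and $\ell$.

In both cases $e\notin S_0\cup S_1$. So every term in a decomposition of $g+x_e$ vanishes at $S_0$ and $S_1$. Some term has a negative coefficient on $x_a$. It is neither $r_a$ nor $q_v$, so it is $h_C$ for an odd cycle $C$ through $a$. As $S_1$ is tight for $C$ and $r_a(S_1)=1$, the edge of $C^*$ in $Q_v$ is $a\ell$. Thus $e\notin C$, and if $e$ leaves $v$, then $v$ is a sink of $C$.

Since $g+x_e-h_C$ is a sum of slack functions,

$$g\ge h_C\quad\text{on all plans not containing }e.\tag{2.2}$$

By (2), some plan $S$ has $g(S)<h_C(S)$, and so $e\in S$. Let $\Delta=\Gamma[S\triangle S_0]$. Its node set is thin and its edges are covered by $S_0$. Let $X$ be the set of nodes reachable from $e$ in $\Delta$ without using an edge at a vertex of $C-v$.

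If $e$ enters $v$, then $\Delta$ has no edge at $v$. If $e$ leaves $v$, its edges at $v$ involve only $v^0$, $v^1$, and arcs leaving $v$, none of which is on $C^*$. Nodes of $C^*$ are incident only with edges at vertices of $C$. It follows that $X$ is disjoint from $C^*$.

Consider an edge $bb'$ of $\Delta$ with $b\in X$ and $b'\notin X$. It is at a vertex $t$ of $C-v$, so $b$ is an arc. Apply Lemma 2.3(b) to a path from $e$ to $b$ as in the definition of $X$, starting after its last edge at $v$ if there is one. We find that $t$ is a source of $C$, that $b$ and $b'$ enter $t$, and that $b'\in S_0$ and $b\in S$.

Consequently, $S\triangle X$ is a plan not containing $e$. Also, $B=S_0\triangle X$ contains one end of every link, and its only adjacent pairs are the edges $bb'$ just considered. By (2.2),
$$g(S\triangle X)\ge h_C(S\triangle X)=h_C(S)>g(S).$$
Since $g(B)+g(S\triangle X)=g(S_0)+g(S)=g(S)$, we get $g(B)<0$. This proves (3).

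(4) There is no special vertex.

Suppose there is one, and first assume (A). Apply (3), choosing $v$ to be a hub if $G$ has a hub. As $g(B)<0$, the set $B$ is not stable. So some source $t$ of $C$ has two entering arcs in $G$, and is a hub. Then $v$ and $t$ are two hubs on $C$, a contradiction.

Now assume (B), and apply (3) to any special vertex. By linear programming duality, $g$ is a combination of slack functions with positive real coefficients. All of them vanish on all optimal plans. By (2), each is therefore a variable, a function $1-y_v$, or some $h_Z$. The family $\mathcal C$ of cycles that occur satisfies the hypotheses of Lemma 2.4. Every arc $a$ lies on a member of $\mathcal C$, since $w_a>0$.

Since $g(B)<0$, some $Z\in\mathcal C$ has $h_Z(B)<0$. By (2.1), $B$ contains both ends of an edge of $Z^*$. Thus some sink $t$ of $Z$ is a source of $C$. Let $Z'\in\mathcal C$ contain an arc leaving $t$. By Lemma 2.4, $Z$ and $Z'$ are split, and no chain in $\mathcal C$ joins them.

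Let $N$ be the set of nodes on the circuits of all members joined to $Z$ by chains. Call $x_a$ *inner* if $a\in N$, and call $y_v$ *inner* if $v^0\in N$. Each term of our combination involves only inner variables or none of them. Accordingly, write $g=g_1+g_2$.

The functions $g_1,g_2$ have no common variable, so their variable coefficients are integers. They vanish on an optimal plan, so their constant terms are integers too. Hence both are valid. One omits the arcs of $Z'$ and the other omits those of $Z$, so both are decomposable by (1). Then so is $g$, and this contradiction proves (4).

By (4), each vertex either has at most one entering arc, or has exactly two entering arcs and no leaving arc. Let $T$ be the set of vertices of the second kind. For $t\in T$, we can open $t$ in an optimal plan with $q_t=1$, so $w_t\le0$. Write
$$g=g^\circ+\sum_{t\in T}(-w_t)y_t.$$
Closing the vertices of $T$ turns a plan into a plan, so $g^\circ$ is valid with minimum zero. It suffices to decompose $g^\circ$.

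Obtain $\Gamma^\circ$ from $\Gamma$ by deleting $t^0,t^1$ for all $t\in T$. It has no isolated node and its node set is thin, so each of its circuits is some $C^*$. Each node of degree at least three is $v^0$ for a vertex $v$ with at most one entering arc. A subdivision of $K_4$ with four odd triangles in $\Gamma^\circ$ would therefore give an odd $K_4$ in $G$. So Theorem 2.1 applies to $\Gamma^\circ$.

Put $\omega(a)=w_a$, $\omega(v^0)=L$, and $\omega(v^1)=L+w_v$. Choose the integer $L$ so large that $\omega\ge0$ and every maximum-weight stable set meets all links of $\Gamma^\circ$. If $W$ is the maximum weight, then $g^\circ=W-\sum_i\omega(i)z(i)$. Theorem 2.1 expresses this as a sum of functions $d_f$, $h_C$, and $z(i)$. Each is decomposable, since $z(v^0)=q_v+\sum_{uv\in A}x_{uv}$. This final contradiction proves (iii).

For the algorithmic statement, assume (ii). The odd circuit inequalities of $\Gamma$ hold for all plans and include (1.2). Together with $\pi(G)$, they therefore describe $P^+(G)$. They can be separated in polynomial time, so the ellipsoid method finds an optimal vertex in polynomial time [13]. As all vertices are 0–1 vectors, the preprocessing of Frank and Tardos [10] makes the algorithm strongly polynomial. ∎

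**Proof of Theorem 1.4.** Let $c$ be an integral cost vector with finite optimum over $\sigma^+(G)$. Then every customer has a neighbour, and $c_u\ge0$ for all $u\in F$. Put $s_v=1-\sum_{uv\in A}x_{uv}$ for $v\in D$, and let $\kappa$ be the minimum cost of an integral solution. It suffices to write $c(x,y)-\kappa$ as a sum of functions $x_a$, $y_u$, $r_a$, and $h_C$ with $C\subseteq G^*$, plus an integer combination of the $s_v$.

Form $G'$ by replacing each $u\in F^*$ with one new facility of opening cost zero for each arc leaving $u$. Let $c'$ be the resulting cost vector. Its integral optimum is $\kappa'=\kappa-\sum_{u\in F^*}c_u$. The cycles of $G'$ are those of $G^*$, so $G'$ has no obstruction, and it has no hub.

For a large integer $L$, the function
$$g=c'(x,y)-\kappa'+L\sum_{v\in D}s_v$$
is valid for $G'$. By the preceding proof, it is decomposable. Setting $y_v=0$ for $v\in D$ expresses $g$ as a sum of functions $x_a$, $y_u$, $r_a$, $h_C$, $s_v$, and $1-y_u$. Choose such an expression with fewest terms of the last kind.

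Suppose $1-y_u$ occurs. Since $c'_u\ge0$, another term has a positive coefficient on $y_u$. It is not $y_u$, because $g$ vanishes at an optimal solution. So it is $r_a$ with $a$ leaving $u$, or $h_C$ with $u$ a source of $C$. But $(1-y_u)+r_a=1-x_a$ is some $s_v$ plus arc variables. By (2.1), $(1-y_u)+h_C$ is a sum of functions $r_a$, $s_v$, and $x_a$. Either way we contradict our choice, so no term $1-y_u$ occurs.

For each new facility, substitute the variable of its unique arc for its opening variable. This leaves $c'(x,y)$ unchanged and turns each term into a permitted term or zero. Finally, for each $u\in F^*$, choose a neighbour $v$ of degree one and add $c_u(y_u-1)=c_u(r_{uv}-s_v)$. Subtracting $L\sum_vs_v$ gives the required expression for $c(x,y)-\kappa$. ∎
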